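# Global Multiclass Classification from Local Experts under Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahn, Özgür and Pilanci showed that, up to logarithmic factors, $K$-class classification from $R$-class local experts takes $K^2/R^2$ experts when out-of-domain answers are adversarial, and $K/R$ when they are uniform and mutually independent. We determine how far the independence assumption can be weakened. Suppose the out-of-domain answers are uniform but only $t$-wise independent, where $t\ge2$, and let $\Lambda=K/(\epsilon R^t)$ for a target error $\epsilon$ bounded away from one. Whenever $\Lambda\ge C^t$, the optimal number of experts is
$$\Theta\big(\min\{K^2/R^2,\ tK\Lambda^{1/\lfloor t/2\rfloor}\}\big),$$
with constants uniform in all four parameters. In this range pairwise independence is no better than adversarial noise, up to a constant factor. For fixed $t$ and $\epsilon\le1/2$, we also show that the optimal number jumps from $\Theta(K/R)$ to $\Theta(K)$ as $K/R^t$ crosses $2\epsilon$. The lower bounds hold for every configuration of experts, even if the decoder knows the noise distribution.

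## I. Introduction

A large labeling task is often divided among specialists, each of whom knows only a few classes. Ahn, Özgür and Pilanci [1] model such a specialist as a classifier that is correct on its own $R$ classes and returns one of those classes on every other input. They ask how many specialists are needed to recognize $K$ classes.

Their answer depends on the wrong answers. If these are adversarial, every pair of classes must share a classifier, which takes $\Omega(K^2/R^2)$ classifiers. If they are uniform and mutually independent, then $O((K/R)\log(K/\epsilon))$ classifiers achieve error $\epsilon$ for $R\le K/2$. This saving is obtained by assuming the joint independence of many classifiers that all see the same input. We therefore ask:

*How much of the saving survives if each classifier has the same uniform noise as before, but only every $t$ of them are known to be independent?*

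### A. Contributions

- **The optimal number of classifiers.** We prove matching lower and upper bounds (Theorems 1 and 2, Corollary 1). For fixed $t$ and $\epsilon$, and $K/R^t$ above a constant, the order of the optimum is as follows.

| $t$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| classifiers | $K^2/R^2$ | $K^2/R^3$ | $K^{3/2}/R^2$ | $K^{3/2}/R^{5/2}$ | $K^{4/3}/R^2$ |

- **A plateau and a jump.** If $K/R^t\to x$, the optimal error has the same limit for every budget from $tK/R$ up to $o(K)$. We compute this limit exactly (Theorem 3). Consequently, an arbitrarily small constant-factor change in $R$ can multiply the required number of classifiers by $\Theta(R)$ (Corollary 2).

- **An inequality for nonnegative polynomials.** The upper bounds follow from Rao's classical bound and a union bound over the classes. The main work is to show that no configuration and no decoder can beat this union bound. We do so by bounding the total increase of a nonnegative low-degree polynomial over many overlapping restrictions (Lemmas 3 and 4).

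## II. Problem Formulation

A *configuration* is a nonempty family of distinct sets $\mathcal Y_i\subseteq[K]$ with $2\le|\mathcal Y_i|\le R$, where $R\le K$. Classifier $i$ outputs $Y_i\in\mathcal Y_i$. As in [1], the *authority classifiers* of class $k$ are $\mathcal C_k=\{i:k\in\mathcal Y_i\}$. We call $|\mathcal C_k|$ the *degree* of $k$. The true class $Z$ is uniform on $[K]$, and a possibly randomized decoder $g$ has error $P_e=\mathbb P(g(Y)\ne Z)$.

### A. Limited Independence Setting

**Definition 1 ($t$-wise Independent Noise).** The noise is $t$-wise independent if, conditionally on each event $Z=k$, we have $Y_i=k$ for all $i\in\mathcal C_k$, and any $t$ or fewer of the other outputs are independent and uniform on their sets $\mathcal Y_i$.

For $m\ge1$, let $P_t^*(m)$ be the least worst-case error under such noise, over all decoders and all configurations of at most $m$ classifiers. Let $m_t^*(\epsilon)$ be the least $m\ge1$ with $P_t^*(m)\le\epsilon$. Throughout,
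$$s=\lfloor t/2\rfloor,\qquad \Phi=\frac K{R^t}\Big(1+\frac m{tK}\Big)^{-s}.$$

### B. Model Justification

Definition 1 says that every $t$ outputs have exactly the joint distribution they have in the statistical setting of [1]. It describes what is known after validating that model on $t$ classifiers at a time. The empirical evidence for uniform noise in [1] concerns one classifier at a time, and moment methods in crowdsourcing use pairs and triples [2].

The hard instances below have a simple form. One noise vector is drawn independently of $Z$, and the authority classifiers of $Z$ overwrite their entries. This distribution depends on the configuration but not on the decoder, so revealing it to the decoder does not affect the lower bounds.

## III. Paper Organization

We take up three questions.

1. How can $t$-wise independent noise hide the true class? (Section IV-A)
2. How many classifiers are necessary and sufficient to prevent this? (Sections IV-B and IV-C)
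3. Where exactly does the $K/R$ scaling break down? (Section V)

Sections VI and VII discuss limitations and related work. The three longer proofs are in the Appendix.

## IV. Bounds on the Number of Local Classifiers

### A. Planting Decoys

Let $U=\bigotimes_iU_i$ be the uniform distribution on $\prod_i\mathcal Y_i$, and let $\delta_v$ be the point mass at $v$. We write $\mu(p)$ for the integral of a function $p$ against a signed measure $\mu$.

A function has *degree at most $t$* if $p=\sum_{|G|\le t}p_G$, where $p_G$ depends only on the coordinates in $G$. Let $\mathcal P_t$ be the cone of nonnegative functions of degree at most $t$. We repeatedly use that a product measure whose $i$th factor has total mass zero annihilates every function not depending on coordinate $i$.

**Lemma 1.** *On a finite product space, let $\mathcal L$ be a linear functional on the functions of degree at most $t$ that is nonnegative on $\mathcal P_t$. Then $\mathcal L$ is integration against a nonnegative measure of mass $\mathcal L(1)$.*

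*Proof.* The point evaluations generate a polyhedral cone whose dual is $\mathcal P_t$. By Farkas' lemma, this cone contains $\mathcal L$. ∎

Let $O_vy$ be obtained from $y$ by setting $y_i=v$ for all $i\in\mathcal C_v$. We call this *planting* $v$. Given a real $d>0$ and a nonempty set $V$ of classes of degree at most $d$, define
$$(Tp)(y)=\frac1{|V|}\sum_{v\in V}p(O_vy),\qquad \kappa=\frac{\max\{1,dR\}}{|V|}.$$
The operator $T$ maps $\mathcal P_t$ into itself.

**Lemma 2.** *Let $B$ be a distribution on $\prod_i\mathcal Y_i$ and $N$ a bounded random nonnegative integer. Suppose $\mathbb E_N\,B(T^Np)\le M\,U(p)$ for all $p\in\mathcal P_t$. Then there is $t$-wise independent noise under which every decoder has*
$$P_e\ge\frac{|V|}{MK}\,\mathbb E\left[\frac N{N+1}\Big(1-\binom{N+1}2\kappa\Big)\right].$$

*Proof.* Draw $N$, $X\sim B$ and uniform $J_0,J_1,\ldots\in V$ independently. Let $\nu$ be the law of $O_{J_1}\cdots O_{J_N}X$. By hypothesis, $U-\nu/M$ is nonnegative on $\mathcal P_t$. Represent it by a nonnegative measure using Lemma 1, and add $\nu/M$. The result is a distribution $\mu\ge\nu/M$ that agrees with $U$ on all functions of degree at most $t$.

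Draw $W\sim\mu$ independently of $Z$ and set $Y=O_ZW$. This noise is $t$-wise independent. The law of $(Z,Y)$ dominates $|V|/(MK)$ times the law of
$$\big(J_0,\ O_{J_0}O_{J_1}\cdots O_{J_N}X\big).$$

Say that two classes *conflict* if they are equal or share a classifier. A class in $V$ conflicts with at most $1+\lfloor d\rfloor(R-1)\le\max\{1,dR\}$ classes. So, given $N$, the classes $J_0,\ldots,J_N$ have no conflict with probability at least $1-\binom{N+1}2\kappa$.

In that case the plantings commute. Given $X$ and the unordered set $\{J_0,\ldots,J_N\}$, the output is determined, while $J_0$ is uniform on this set. The decoder therefore errs with conditional probability at least $N/(N+1)$. ∎

### B. Lower Bound

To apply Lemma 2 we must bound the effect of planting on $U(p)$. For $F\subseteq\mathcal C_v$, put
$$p_{v,F}=\Big(\bigotimes_{i\in F}(\delta_v-U_i)\otimes\bigotimes_{i\notin F}U_i\Big)(p),\qquad \Delta_{v,\ell}=\sum_{F\subseteq\mathcal C_v,\ |F|=\ell}p_{v,F}.$$
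If $p$ has degree at most $t$, expanding $\delta_v=U_i+(\delta_v-U_i)$ gives
$$U(Tp)=U(p)+\frac1{|V|}\sum_{\ell=1}^t\sum_{v\in V}\Delta_{v,\ell}.\tag{1}$$

The following is our main estimate. Above level $s$, its right side does not grow with the number of classes, however their authority sets overlap.

**Lemma 3.** *Consider at most $m$ classifiers and a set $V$ of classes of degree at most $d$. Put $\lambda=1+d/(tR)$ and $n=\min\{K,m\}$. For all $p\in\mathcal P_t$ and $1\le\ell\le t$,*
$$\sum_{v\in V}|\Delta_{v,\ell}|\le210^tR^\ell\Big(\lambda^s+\mathbf 1_{\{\ell\le s\}}\sqrt{n\lambda^s}\Big)U(p).$$

**Theorem 1.** *Let $t\ge1$ and $C_0=1200^2$.*

*(a) If $m\le K^2/(8R^2)$, then $P_t^*(m)\ge\frac1{24}\min\{1,C_0^{-t}\Phi\}$.*

*(b) For every $\epsilon_0<1$ there are $c,C>0$, depending only on $\epsilon_0$, such that $P_t^*(m)>\epsilon_0$ whenever $m\le cK^2/R^2$ and $\Phi\ge C^t$.*

*Proof.* Fix a configuration and an integer $L\ge2$. Let $V$ consist of all classes of degree at most $d=LmR/K$. The degrees sum to at most $mR$, so
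$$|V|\ge(1-1/L)K,\qquad \kappa\le\max\{2/K,\ 2LmR^2/K^2\},\qquad R^t\lambda^s\le L^sK/\Phi.$$
We have $\sum_{\ell\le t}R^\ell\le2R^t$ and $\sum_{\ell\le s}R^\ell\le2R^{t/2}$. Thus (1) and Lemma 3 give, for all $p\in\mathcal P_t$,
$$U(Tp)\le(1+\zeta)U(p),\qquad \zeta=4\big(210\sqrt L\big)^t\big(\Phi^{-1}+\Phi^{-1/2}\big).\tag{2}$$

For (a), take $L=2$. Then $\kappa\le1/2$ and $\zeta\le u+\sqrt u$, where $u=C_0^t/\Phi$. Lemma 2 with $B=U$, $N=1$ and $M=3\max\{1,u\}$ gives $P_e\ge1/(8M)$.

For (b), we can iterate (2) because $T$ preserves $\mathcal P_t$. Lemma 2 with $B=U$, $N=L$ and $M=(1+\zeta)^L$ gives
$$P_e\ge1-2/L-L\zeta-L^2\kappa.$$
Choose $L$ with $2/L<(1-\epsilon_0)/3$. The assumption $1\le m\le cK^2/R^2$ implies $\kappa\le\max\{\sqrt c,2Lc\}$. For small $c$ and large $C$, both $L^2\kappa$ and $L\zeta$ are therefore below $(1-\epsilon_0)/3$, for every $t$. ∎

### C. Upper Bound

Call a class *unanimous* if all its authority classifiers vote for it. The true class is always unanimous. Our decoder returns a uniformly random unanimous class. This is the voting decoder of [1] with random tie-breaking, and it needs no knowledge of the noise.

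**Theorem 2.** *If $m\ge tK/R$, there is a configuration of at most $m$ classifiers for which, under any $t$-wise independent noise, the expected number of false unanimous classes is at most $\min\{K/R^t,\ 5^s\Phi\}$. In particular, this quantity bounds $P_t^*(m)$.*

*Proof.* A false class that shares a classifier with the true class is never unanimous. So if $m\ge\binom KR$, we use all $R$-sets and make no errors.

Otherwise choose $m$ distinct $R$-sets minimizing $\sum_k|\mathcal C_k|^2$. If $|\mathcal C_u|\ge|\mathcal C_v|+2$, then more sets contain $u$ without $v$ than $v$ without $u$. In one of them we can replace $u$ by $v$ without creating a duplicate, which decreases the sum. Hence every degree is at least $d=\lfloor mR/K\rfloor\ge t$.

Fix the true class and a class $v$ sharing no classifier with it. Let $\pi$ be the probability that $v$ is unanimous. Looking at $t$ of its classifiers gives $\pi\le R^{-t}$, which settles the case $t=1$.

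For $t\ge2$ we also use Rao's argument [3]. Suppose $b\ge s$ outputs of classifiers in $\mathcal C_v$ are uniform and $2s$-wise independent, and let
$$f=\sum_{|F|=s}\ \prod_{i\in F}\big(R\,\mathbf 1\{Y_i=v\}-1\big),$$
where $F$ ranges over subsets of these $b$ outputs. Then $\mathbb Ef^2=\binom bs(R-1)^s$. This is also the value of $f$ when all $b$ outputs equal $v$. By Markov's inequality, that event has probability at most $1/\big(\binom bs(R-1)^s\big)$.

Apply this with $b=d-1$. If $t$ is odd, first condition on one further output being $v$. In both cases,
$$\pi\le\frac{R^{2s-t}}{\binom{d-1}s(R-1)^s}\le R^{-t}\Big(\frac{4tK}m\Big)^s,$$
using $\binom{d-1}s\ge(d/t)^s$, $R-1\ge R/2$ and $d\ge mR/(2K)$. Finally, sum over $v$ and use $\min\{1,4/u\}\le5/(1+u)$ with $u=m/(tK)$. ∎

For fixed $t$, the two theorems give $P_t^*(m)=\Theta(\min\{1,\Phi\})$ throughout $tK/R\le m\le K^2/(8R^2)$. When we solve for $m$, the constants no longer depend on $t$.

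**Corollary 1.** *Fix $\epsilon_0<1$. There is a constant $C_1$ such that, for all $t\ge2$, $2\le R\le K$ and $0<\epsilon\le\epsilon_0$ with $\Lambda=K/(\epsilon R^t)\ge C_1^t$,*
$$m_t^*(\epsilon)=\Theta\Big(\min\Big\{\frac{K^2}{R^2},\ tK\Lambda^{1/s}\Big\}\Big).$$
*All constants depend only on $\epsilon_0$.*

*Proof.* By Theorem 2, $\lceil5tK\Lambda^{1/s}\rceil$ classifiers suffice. A standard covering shows that $8K^2/R^2$ also suffice. Split $[K]$ into at most $4K/R$ groups of size at most $\lfloor R/2\rfloor$ and use all unions of two groups. Every pair of classes then shares a classifier.

Conversely, suppose $m$ is at most $c_1$ times the minimum, where $c_1$ is a small constant, and set $C_1=1/c_1$. Then $1+m/(tK)\le2c_1\Lambda^{1/s}$. Since $s\ge t/3$, we get $\Phi\ge\epsilon(2c_1)^{-t/3}$. For small enough $c_1$, this gives $P_t^*(m)>\epsilon$, by Theorem 1(a) if $\epsilon<1/24$ and by Theorem 1(b) otherwise. ∎

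**Remark.** These bounds locate the amount of independence that the statistical result of [1] needs. If $t\ge t_0=\lceil\log_R(K/\epsilon)\rceil$, then Theorem 2 applied at $t_0$ shows that $\lceil t_0K/R\rceil$ classifiers suffice. If $2\le t\le\log_{C_1R}(K/\epsilon)$, then $\Omega(\min\{K^2/R^2,tK\})$ are necessary. The ratio of the two logarithms tends to one as $R\to\infty$.

## V. A Sharp Threshold

We now fix $t\ge2$ and let $R\to\infty$ with $K$ of order $R^t$. This requires the top level of Lemma 3 with a sharp constant. A *top pair* is a pair $(v,F)$ with $v\in V$, $F\subseteq\mathcal C_v$ and $|F|=t$.

**Lemma 4.** *Fix $t\ge2$, and let $R\to\infty$ and $d/R\to0$. Uniformly over configurations, sets $V$ of classes of degree at most $d$, and $p\in\mathcal P_t$,*
$$\sum_{\text{top pairs }(v,F)}\max\{p_{v,F},0\}\le(1+o(1))R^t\,U(p).$$

Let $\psi:[0,\infty)\to[0,1)$ satisfy $\psi(j)=j/(j+1)$ at the integers and be linear between them. It is concave and strictly increasing, and $\psi(x)=x/2$ on $[0,1]$.

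**Theorem 3.** *Fix $t\ge2$ and $x>0$. If $R\to\infty$, $K/R^t\to x$ and $tK/R\le m=o(K)$, then*
$$P_t^*(m)\longrightarrow\psi(x).$$

So once every class has $t$ authority classifiers, multiplying the budget by any factor $o(R)$ leaves the limiting error unchanged.

**Corollary 2.** *Fix $t\ge2$, $\epsilon\in(0,1)$ and $x>0$, and let $R\to\infty$ with $K/R^t\to x$. Then*
$$m_t^*(\epsilon)=\begin{cases}\Theta(K/R),&x<\psi^{-1}(\epsilon),\\ \Theta(K),&x>\psi^{-1}(\epsilon).\end{cases}$$
*For $\epsilon\le1/2$, the threshold is $\psi^{-1}(\epsilon)=2\epsilon$.*

*Proof.* Below the threshold, Theorem 3 shows that $\lceil tK/R\rceil$ classifiers eventually suffice. Classes of degree zero are indistinguishable under independent noise, so $1-P_t^*(m)\le(mR+1)/K$. This gives the matching lower bound.

Above the threshold, Theorem 2 gives $m_t^*(\epsilon)=O(K)$. If $m_t^*(\epsilon)=o(K)$ along a subsequence, then Theorem 3 with $m=\max\{m_t^*(\epsilon),\lceil tK/R\rceil\}$ gives $\psi(x)\le\epsilon$, a contradiction. ∎

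## VI. Discussion and Future Work

Uniform noise alone does not explain the gap between the two settings of [1]. For fixed error and $R=o(\sqrt K)$, the classifiers can pass every test on single outputs and pairs while still requiring the adversarial order $K^2/R^2$. On the positive side, balanced configurations with the voting decoder attain the optimal order for every fixed $t$ in the range of Corollary 1, until covering all pairs becomes as cheap.

The lower bounds concern a configuration fixed before the noise distribution, as in the adversarial setting of [1]. They do not apply to classifiers chosen adaptively, or sampled after that distribution is fixed. The hard distributions come from duality, and efficient samplers for them would be of interest. We have not optimized $C_0$. We have also not determined $m_t^*(\epsilon)$ throughout the window $1<\Lambda<C_1^t$, except in the regime of Corollary 2.

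## VII. Related Work

### A. Aggregating Classifiers

The model, the covering condition and the voting decoder are from [1], which suggests other probabilistic models as future work. Configurations that cover all pairs are classical covering designs [4]. Conditional independence has been the usual assumption in label aggregation since Dawid and Skene [5]. Recent work gives sharp error bounds for independent binary experts [6], studies voting under Gaussian-copula correlations [7], and bounds the number of hyperplane classifiers needed for $K$ classes [8]. We know of no earlier treatment of the model of [1] under limited independence. The lower bound inherited from [1] is $\Omega(K\log K/(R\log R))$ for fixed error.

### B. Limited Independence

The largest probability of one prescribed outcome under $t$-wise independence has been studied from Rao [3] through [9]–[11]. Here such results control a single decoy class. Theorem 1 gains a further factor of order $K$ by accommodating a constant fraction of all classes as decoys in one distribution. Alon and Nussboim [12] plant structures in $t$-wise independent graphs using independent distributions on disjoint blocks. Lemma 5 below also uses a product over disjoint blocks, but our authority sets overlap and must first be decoupled.

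The method of repairing a distribution by mixing, and analyzing the repair through duality and hypercontractivity, is taken from O'Donnell and Zhao [13]. Their general bound uses the total Fourier weight up to level $t$. For $R=2$, fixed $t\ge2$ and all degrees equal to $d\ge t$, the planted distribution has weight of order $d^t/K$. Their bound is then informative for $d=O(K^{1/t})$. Lemma 3 reaches the optimal range $d=O(K^{1/\lfloor t/2\rfloor})$ and gives the correct dependence on $R$.

## References

[1] S. Ahn, A. Özgür and M. Pilanci, "Global multiclass classification and dataset construction via heterogeneous local experts," arXiv:2005.10848, 2020.

[2] Y. Zhang, X. Chen, D. Zhou and M. I. Jordan, "Spectral methods meet EM: A provably optimal algorithm for crowdsourcing," *J. Mach. Learn. Res.*, 2016.

[3] C. R. Rao, "Factorial experiments derivable from combinatorial arrangements of arrays," *Suppl. J. Roy. Statist. Soc.*, 1947.

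[4] D. M. Gordon and D. R. Stinson, "Coverings," in *Handbook of Combinatorial Designs*, 2nd ed., 2007.

[5] A. P. Dawid and A. M. Skene, "Maximum likelihood estimation of observer error-rates using the EM algorithm," *Applied Statistics*, 1979.

[6] A. Kontorovich and A. Avital, "Sharp bounds on aggregate expert error," arXiv:2407.16642.

[7] H. Li and M. Hai, "State-dependent error correlations shape voting thresholds in committees of AI agents," arXiv:2607.23931.

[8] I. Papageorgiou, S. Nomula, A. Ganesh, S. Jaggi and P. Parag, "Fundamental limits of distributed multiclass classification from simple binary decisions," arXiv:2607.19334.

[9] I. Benjamini, O. Gurel-Gurevich and R. Peled, "On $k$-wise independent distributions and Boolean functions," arXiv:1201.3261.

[10] R. Peled, A. Yadin and A. Yehudayoff, "The maximal probability that $k$-wise independent bits are all 1," arXiv:0801.0059.

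[11] D. Berend, P. A. Ernst, A. Kontorovich and R. Kumar, "Exact expressions for the maximal probability that all $k$-wise independent bits are 1," arXiv:2407.18688.

[12] N. Alon and A. Nussboim, "$k$-wise independent random graphs," arXiv:0804.1268.

[13] R. O'Donnell and Y. Zhao, "On closeness to $k$-wise uniformity," arXiv:1806.03569.

[14] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

## Appendix

### A. Proof of Lemma 3

We first treat disjoint blocks of the Boolean cube, and then reduce to that case. We use one standard consequence of hypercontractivity [14, Theorem 9.22]: a function $f$ of degree at most $t$ on the uniform cube $\{\pm1\}^b$ satisfies $\|f\|_2\le e^t\|f\|_1$.

#### 1) Disjoint Blocks

**Lemma 5.** *Let $q\ge0$ have degree at most $t$ on a Boolean cube. Let the sets $I_v$ of coordinates be disjoint, with at most $n$ of them nonempty. Put $w_v=1+|I_v|/t$ and $a_{v,\ell}=\sum_{F\subseteq I_v,\,|F|=\ell}\hat q(F)$. Then*
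$$\sum_v\frac{|a_{v,\ell}|}{w_v^{s/2}}\le5^t\sqrt n\,\mathbb Eq\quad(1\le\ell\le s),\qquad \sum_v\frac{|a_{v,\ell}|}{w_v^s}\le5^t\,\mathbb Eq\quad(s<\ell\le t).$$

*Proof.* Since $|I_v|\le tw_v$ and $w_v\ge1$, the number of subsets of $I_v$ of size at most $j$ is at most
$$\sum_{r\le j}(tw_v)^r/r!\le e^tw_v^j.\tag{3}$$
For $1\le\ell\le s$, two applications of Cauchy–Schwarz give
$$\sum_v\frac{|a_{v,\ell}|}{w_v^{s/2}}\le e^{t/2}\sum_v\Big(\sum_{F\subseteq I_v,\,|F|=\ell}\hat q(F)^2\Big)^{1/2}\le e^{t/2}\sqrt n\,\|q\|_2\le5^t\sqrt n\,\mathbb Eq.$$

Now let $\ell>s$. Consider any $f\ge0$ of degree at most $t$ on $\{\pm1\}^{I_v}$, and write $a_j(f)=\sum_{|F|=j}\hat f(F)$. By (3),
$$\sum_{j\le2s}|a_j(f)|\le e^{t/2}w_v^s\|f\|_2\le5^tw_v^s\,\mathbb Ef.$$
If $t=2s+1$, nonnegativity of $f$ at the two points $\pm(1,\ldots,1)$ gives $|a_t(f)|\le\sum_{j\le2s}|a_j(f)|$. So for either parity of $t$, we have $|a_\ell(f)|\le5^tw_v^s\,\mathbb Ef$.

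By Lemma 1, the functional
$$f\mapsto\mathbb Ef-\operatorname{sgn}(a_{v,\ell})\,5^{-t}w_v^{-s}\,a_\ell(f)$$
is represented by a distribution $\mu_v$ on $\{\pm1\}^{I_v}$. Let $\mu$ be the product of the $\mu_v$ with the uniform distribution on all remaining coordinates.

A character indexed by $F$, with $|F|\le t$, has mean zero under $\mu$ unless $F$ lies in the union of the blocks and meets each block in $0$ or $\ell$ coordinates. Since $2\ell>t$, such an $F$ meets at most one block. Therefore
$$0\le\mu(q)=\mathbb Eq-5^{-t}\sum_v|a_{v,\ell}|\,w_v^{-s}.\qquad∎$$

#### 2) Main Proof

Normalize $U(p)=1$. Independently give each classifier $i$ an *owner* $o(i)$, equal to each $v\in\mathcal Y_i$ with probability $1/R$. With the remaining probability it has no owner, and we interpret $\delta_{o(i)}$ as $U_i$. Thus $\mathbb E_o\,\delta_{o(i)}=U_i$. For a sign vector $\xi$, define
$$q_o(\xi)=\Big(\bigotimes_i\Big[\frac{\delta_{o(i)}+U_i}2+\xi_i\,\frac{\delta_{o(i)}-U_i}2\Big]\Big)(p).$$
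Each factor is a probability distribution. So $q_o$ is nonnegative, has degree at most $t$, and satisfies $\mathbb E_o\mathbb E_\xi q_o=1$.

The blocks $I_v=o^{-1}(v)$, $v\in V$, are disjoint, and at most $n$ are nonempty. Let $w_v$ and $a_{v,\ell}$ be the quantities of Lemma 5 for $q_o$. The block sizes are random, so we discount large blocks exponentially. Put
$$h=\frac1\lambda\in(0,1),\qquad x_0=-\frac h{2(R-h)},$$
and note that $|x_0|\le1/R$. Define $c_{v,\ell}$ by expanding the following polynomial in $x$ at $x_0$:
$$\Big(\bigotimes_{i\in\mathcal C_v}\big[U_i+x(\delta_v-U_i)\big]\otimes\bigotimes_{i\notin\mathcal C_v}U_i\Big)(p)=\sum_{\ell=0}^t\Delta_{v,\ell}\,x^\ell=\sum_{\ell=0}^tc_{v,\ell}(x-x_0)^\ell.\tag{4}$$

We claim that
$$\mathbb E_o\big[(1-h)^{|I_v|-\ell}a_{v,\ell}\big]=(2R)^{-\ell}(1-h/R)^{|\mathcal C_v|-\ell}\,c_{v,\ell}.\tag{5}$$
Fix $F\subseteq\mathcal C_v$ of size $\ell$. The owners are independent, so the expectation of $\mathbf 1\{F\subseteq I_v\}(1-h)^{|I_v\setminus F|}\hat q_o(F)$ is the integral of $p$ against a product measure. Its factor is $(\delta_v-U_i)/(2R)$ for $i\in F$, and $U_i$ for $i\notin\mathcal C_v$. For $i\in\mathcal C_v\setminus F$, its factor is
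$$U_i-\frac hR\cdot\frac{\delta_v+U_i}2=\Big(1-\frac hR\Big)\big[U_i+x_0(\delta_v-U_i)\big].$$
Summing over $F$ and comparing with (4) proves (5).

Since $h/R\le1/2$ and $hd/R\le t$, we have $(1-h/R)^{|\mathcal C_v|-\ell}\ge e^{-2t}$. If $a_{v,\ell}\ne0$, then $j=|I_v|-\ell\ge0$ and $w_v\le2+j/t\le2\lambda e^{hj/t}$. Hence
$$(1-h)^jw_v^u\le(2\lambda)^u\qquad(0\le u\le t).$$
Use this in (5) with $u=s/2$ if $\ell\le s$ and $u=s$ otherwise. Sum over $v$, apply Lemma 5 for each $o$, and average. Since $2\cdot e^2\cdot5\cdot\sqrt2<105$, we obtain
$$\sum_v|c_{v,\ell}|\le105^tR^\ell\Big(\lambda^s+\mathbf 1_{\{\ell\le s\}}\sqrt{n\lambda^s}\Big)\qquad(1\le\ell\le t).$$

Finally, (4) gives $\Delta_{v,\ell}=\sum_{j=\ell}^t\binom j\ell(-x_0)^{j-\ell}c_{v,j}$. The lemma follows from $|x_0|\le1/R$ and $\sum_{j=\ell}^t\binom j\ell=\binom{t+1}{\ell+1}\le2^t$. ∎

### B. Proof of Lemma 4

Normalize $U(p)=1$, and let $\Sigma$ be the sum to be bounded. For a set $F$ of $t$ classifiers, let $V_F$ consist of the $v$ for which $(v,F)$ is a top pair with $p_{v,F}>0$. Then $|V_F|\le R$. For $z\in\prod_{i\in F}\mathcal Y_i$, put
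$$D_F(z)=\Big(\bigotimes_{i\in F}(\delta_{z_i}-U_i)\otimes\bigotimes_{i\notin F}U_i\Big)(p),$$
so that $D_F(v,\ldots,v)=p_{v,F}$.

#### 1) A Crude Bound

We first show that
$$\sum_{F:\,V_F\ne\emptyset}\ \sum_z|D_F(z)|\le tRd^{t-1}(2R)^t.\tag{6}$$
For each $F$, consider
$$\bigotimes_{i\in F}U_i-(2R)^{-t}\sum_z\operatorname{sgn}(D_F(z))\bigotimes_{i\in F}(\delta_{z_i}-U_i).$$
At every point the first term is at least $R^{-t}$, and the sum over $z$ has absolute value at most $2^t$. So this is a probability distribution.

Take the product of these distributions over a family of pairwise disjoint sets $F$, with the other coordinates uniform, and integrate $p$. Terms containing two perturbations vanish, because they have more than $t$ factors of mass zero. Since $p\ge0$, we get $\sum_F\sum_z|D_F(z)|\le(2R)^t$ over this family.

Each classifier lies in at most $Rd^{t-1}$ sets $F$ with $V_F\ne\emptyset$. Greedy coloring splits these sets into at most $tRd^{t-1}$ families of pairwise disjoint sets. This proves (6).

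#### 2) Generating Outputs from Bids

Fix $A\ge1$ and put $\rho=A/R$. Eventually $\rho<1$ and $\rho d\le1$. Implied constants below may depend on $A$ and $t$.

Give classifier $i$ exactly $R$ bidders: the classes in $\mathcal Y_i$, and dummy bidders $u$ for which $\delta_u$ means $U_i$. Then $\sum_u(\delta_u-U_i)=0$. Each bidder submits a bit. Let $Q_i$ be the average of $\delta_u$ over those who submit $1$, or $U_i$ if nobody does. Thus
$$Q_i=U_i+\sum_u\omega_u(\delta_u-U_i),$$
where $\omega_u\in[0,1]$ is the share of bidder $u$. Under independent Bernoulli$(\rho)$ bids, symmetry gives $\mathbb EQ_i=U_i$.

For nonempty $S\subseteq\mathcal Y_i$, integrate $Q_i$ against $\delta_1-\delta_0$ in each bid from $S$, and against Bernoulli$(\rho)$ in the other bids. By symmetry the result is
$$\alpha\sum_{u\in S}(\delta_u-U_i)+\alpha'\sum_{u\notin S}(\delta_u-U_i)=\gamma_{|S|}\sum_{u\in S}(\delta_u-U_i).\tag{7}$$
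Here $\gamma_{|S|}=\alpha-\alpha'$ depends only on $|S|$, $R$ and $\rho$. Since the shares lie in $[0,1]$, we have $|\gamma_j|\le2^j$. When $|S|=1$, an extra bid can only lower the other shares, so $\alpha'\le0$ and
$$\gamma_1\ge\mathbb E\frac1{1+\operatorname{Bin}(R-1,\rho)}=\frac{1-(1-\rho)^R}{\rho R}\ge\frac{1-e^{-A}}A.\tag{8}$$

#### 3) Main Proof

Put $\beta=\rho^t(1-\rho)^d=(1-o(1))(A/R)^t$. Let each $v\in V$ independently draw its vector of bids from
$$\operatorname{Bernoulli}(\rho)^{\otimes\mathcal C_v}-\beta\sum_{F:\,v\in V_F}(\delta_1-\delta_0)^{\otimes F}\otimes\delta_0^{\otimes(\mathcal C_v\setminus F)}.\tag{9}$$
This has total mass one. At a vector with $j\le t$ ones, the first term is at least $\rho^j(1-\rho)^d$, and the second has absolute value at most $\beta d^{t-j}\le\rho^j(1-\rho)^d$. At all other vectors the second term vanishes. So (9) is a probability distribution.

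All remaining bids are independent Bernoulli$(\rho)$. Given the bids, draw an output from $\bigotimes_iQ_i$. We compute the mean of $p=\sum_Gp_G$ by expanding the product of the measures (9).

A term of this expansion selects a set $S$ of classes and a perturbation $F_v$ for each $v\in S$. The conditional mean of $p_G$ depends only on the bids at classifiers in $G$. The term therefore annihilates it unless every $F_v\subseteq G$, which forces every $F_v=G$. Applying (7) at each classifier in this common set gives
$$0\le1+\sum_F\ \sum_{\emptyset\ne S\subseteq V_F}(-\beta)^{|S|}\gamma_{|S|}^t\sum_{z\in S^F}D_F(z).$$

The terms with $|S|=1$ sum to $-\beta\gamma_1^t\Sigma$. To bound the terms with $|S|\ge2$, put $b=2^t\beta$. Their coefficients have absolute value at most $b^{|S|}$, and $Rb\to0$ because $t\ge2$.

- A constant tuple $z=(v,\ldots,v)$ with $v\in V_F$ receives total weight at most $b((1+b)^R-1)=o(\beta)$. These tuples contribute at most $o(\beta)\Sigma$.
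- A nonconstant tuple receives total weight at most $b^2(1+b)^R=O(R^{-2t})$. By (6), these tuples contribute $O((d/R)^{t-1})=o(1)$.

Thus $(\gamma_1^t-o(1))\beta\Sigma\le1+o(1)$. By (8),
$$\Sigma\le(1+o(1))(1-e^{-A})^{-t}R^t.$$
All estimates are uniform in the configuration, $V$ and $p$. Since $A$ is arbitrary, the lemma follows. ∎

### C. Proof of Theorem 3

#### 1) Upper Bound

Use the configuration of Theorem 2, and let $H$ count the false unanimous classes. By Jensen's inequality,
$$P_e=\mathbb E\frac H{H+1}=\mathbb E\psi(H)\le\psi(K/R^t)\longrightarrow\psi(x).$$

#### 2) Lower Bound

Take any sequence of configurations with at most $m$ classifiers. Put $\theta=\sqrt{m/K}\to0$, and let $V$ consist of the classes of degree at most $d=\theta R$. Then $|V|\ge(1-\theta)K$. Also $\kappa\to0$, since $R^2=O(K)$.

By Lemma 3, the levels $\ell<t$ in (1) contribute at most
$$O\Big(\frac{R^{t-1}+R^{t/2}\sqrt m}K\Big)U(p)=o(1)\,U(p)$$
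in absolute value, and level $t$ contributes $O(U(p))$. Hence, uniformly over $p\in\mathcal P_t$,
$$U(Tp)=(1+o(1))U(p)+\frac1{|V|}\sum_{(v,F)}p_{v,F},\qquad U(Tp)=O(U(p)).\tag{10}$$
Here and below, sums over $(v,F)$ run over top pairs.

For a top pair, $p_{v,F}$ depends only on the summand $p_F$ of $p=\sum_Gp_G$. Planting $u$ leaves $p_{v,F}$ unchanged if $\mathcal C_u\cap F=\emptyset$, and makes it zero otherwise. Therefore
$$(Tp)_{v,F}=\tau_F\,p_{v,F},\qquad \tau_F=\frac{|\{u\in V:\mathcal C_u\cap F=\emptyset\}|}{|V|}\ge1-\frac{tR}{|V|}=1-o(1).\tag{11}$$

Fix $0<x'<x$. Let $N$ take values in $\{\lfloor x'\rfloor,\lfloor x'\rfloor+1\}$ with mean $x'$, so that $\mathbb E[N/(N+1)]=\psi(x')$. Define
$$\eta_F=\frac{\mathbb E\sum_{j=0}^{N-1}\tau_F^j}{|V|\,\mathbb E\,\tau_F^N}=\Big(\frac{x'}x+o(1)\Big)R^{-t},$$
where the estimate is uniform in $F$. Since $x'<x$, Lemma 4 shows that the functional
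$$p\mapsto U(p)-\sum_{(v,F)}\eta_F\,p_{v,F}$$
is eventually nonnegative on $\mathcal P_t$. By Lemma 1 it is represented by a probability distribution $B$.

Apply (10) to $p,Tp,\ldots,T^{N-1}p$ and use (11). Since $N$ is bounded,
$$\mathbb E_N\,U(T^Np)=(1+o(1))U(p)+\frac1{|V|}\sum_{(v,F)}\Big(\mathbb E\sum_{j=0}^{N-1}\tau_F^j\Big)p_{v,F}.$$
Replacing $U$ by $B$ on the left subtracts $\sum_{(v,F)}\eta_F\,\mathbb E[\tau_F^N]\,p_{v,F}$. By the choice of $\eta_F$, this cancels the last term exactly. So
$$\mathbb E_N\,B(T^Np)=(1+o(1))U(p)$$
uniformly over $\mathcal P_t$. Lemma 2 with $M=1+o(1)$ now gives $P_e\ge\psi(x')-o(1)$ for every decoder. Letting $x'\uparrow x$ completes the proof. ∎
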